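# Frozen Codes Square the Codebook in Online Additive Quantization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online additive quantization (online AQ) updates the codebooks of a compressed index while leaving the codes of stored vectors frozen. We ask how large the codebooks must be for such an index to match retraining. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for large $K$ and $(\log K)^C\le M\le K^{1/C}$, we can construct high-dimensional streams in the unit ball that $M$ codebooks of $K$ codewords represent exactly, but that defeat every frozen-code algorithm. To reach mean squared error $M^{-C}$ with at most $M+M^{1-\varepsilon}$ codebooks and codewords of norm at most $B\ge1$, the algorithm needs $K^{2-\varepsilon}/B^4$ codewords per codebook. If the size of the codebooks and the norms of the codewords are unrestricted, the codebooks need expected squared Frobenius norm $K^{3/2-\varepsilon}$, against $MK$ after retraining. This gives a polynomial gap for the ridge objective of online AQ under every rule for choosing codes. An exponential-time randomized algorithm shows that the exponent 2 is optimal. The hard streams are built from locally decodable codes.

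## CCS CONCEPTS

• **Theory of computation** → **Online algorithms**; • **Information systems** → *Nearest-neighbor search*.

## KEYWORDS

Additive Quantization, Online Update, Lower Bound, Locally Decodable Codes

## 1 INTRODUCTION

Large vector databases are searched in compressed form. Additive quantization (AQ) [3] stores each vector as $M$ indexes, one into each of $M$ codebooks of $K$ codewords, and reconstructs it as the sum of the selected codewords. When the database grows, retraining the quantizer means fetching and re-encoding everything stored so far.

Two lines of work avoid this cost. One re-encodes a small part of the database after each change [1, 4]. The other never re-encodes: it freezes each code on arrival and updates only the codebooks. Online product quantization [14] and the online AQ algorithm of Liu et al. [11] belong to the second line. Liu et al. aim to close the gap to the retrained index, and they give a regret bound whose main term is logarithmic in the stream length. The bound also has a term proportional to the number of codes that differ from the optimal codes in hindsight, and that number is left uncontrolled.

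One might hope to remove the remaining gap with a better search for codes and slightly larger codebooks. Product quantization [8] supports this hope. If a product quantizer with a known splitting of the coordinates represents a stream exactly, then each block takes at most $K$ values, and recording them as they arrive is lossless. We show that the hope fails for additive quantization. Our contributions are as follows, where the lower bounds assume large $K$, $(\log K)^C\le M\le K^{1/C}$ with $C=C(\varepsilon)$, and at most $M+M^{1-\varepsilon}$ online codebooks.

- We construct streams that retrained AQ stores exactly, but on which every frozen-code algorithm with codewords of norm at most $B\ge 1$ needs $K^{2-\varepsilon}/B^4$ codewords per codebook to reach distortion $M^{-C}$ (Theorem 1). The algorithm may be randomized and computationally unbounded, and it may refit all its codebooks after the stream ends.
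- With no norm assumption, we show that every rule for choosing codes loses a factor $K^{1/2-\varepsilon}/M$ in the ridge objective of online AQ. We derive a lower bound on the regret defined in [11] (Corollary 1).
- We give an exponential-time algorithm that matches the exponent 2 (Theorem 2). Hence, when $M$ is superpolylogarithmic and subpolynomial in $K$, lossless online coding with $M$ codebooks in the unit ball needs size $K^{2+o(1)}$, and this size suffices (Corollary 2). In the standard format of $M$ indexes, freezing the codes doubles their length.

Each hard vector consists of $M$ orthogonal *tags*, which use up $M$ table lookups, and a random *payload*. New payloads appear in each of nearly $K$ mini-batches. A retrained quantizer knows all the payloads and hides them in the tag codewords as a Reed–Muller codeword, so that summing along a line returns the right one. An online algorithm must instead write nearly $K$ codewords for each mini-batch. A martingale argument shows that it can rewrite each codeword only a few times.

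## 2 RELATED WORKS

### 2.1 Quantization and Clustering with Streaming Data

The closest lower bounds concern one codebook, where freezing codes is clustering with irrevocable labels. Liberty, Sriharsha and Sviridenko [10] show that more than $k$ clusters are needed to approximate the $k$-means cost within a bounded factor. They also obtain a logarithmic approximation using $k$ times a polylogarithmic number of clusters, with logarithms in the stream length and aspect ratio. Moseley, Newman and Pruhs [13] prove an $\Omega(k)$ ratio for deterministic $k$-median with $k$ labels and a known cost budget. With one codebook, a stream of optimal cost zero is trivial. Our streams have optimal cost zero and still force polynomial growth of the codebook. We know of no earlier lower bound that exploits the additive structure.

Cohen-Addad et al. [6] obtain $\tilde O(\sqrt T)$ regret for online $k$-means by multiplicative weights. Their centers do not have to keep serving old points. Aden-Ali et al. [1] make data-dependent quantization dynamic by re-encoding a few vectors per update, which frozen codes forbid.

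### 2.2 Tools from Coding Theory and Online Learning

Recovering a value of a polynomial from a line through it is the classical example of local decoding [9, 15]. Bounding the size of coefficients is a familiar restriction in lower bounds for linear computation [12]. Our upper bound combines known tools: the shrinking dartboard algorithm [7], experts indexed by their update times [5], and projected gradient descent [16]. The new ingredients are the embedding of a locally decodable code into an additive quantizer and the argument that no sequence of codebook updates can imitate it.

## 3 PRELIMINARY

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A quantizer of *shape* $(M,K)$ is a matrix $W\in\mathbb R^{MK\times D}$ whose rows $w_c$, the codewords, are divided into $M$ codebooks of size $K$. A *code* $x\in\{0,1\}^{MK}$ selects one codeword from each codebook and represents $W^\top x=\sum_{c\in x}w_c$. The quantizer is *$B$-bounded* if $\|w_c\|\le B$ for all $c$. The *distortion* on a stream $y_1,\dots,y_T$ is

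$$\Delta=\frac1T\sum_{t=1}^T\|y_t-W^\top x_t\|^2. \tag{1}$$

Let $\mathrm{OPT}_B$ be its minimum over all codes and all $B$-bounded quantizers of shape $(M,K)$.

A *frozen-code algorithm* of shape $(M',K')$ receives the stream in mini-batches. It must output the codes of each mini-batch before seeing the next. At the end it outputs $W$, which may depend arbitrarily on the whole stream and on its random coins. It is $B$-bounded if this final $W$ always is. The stream does not depend on the coins. We also allow codebooks that grow on demand. In that case $K'$ bounds the expected number of codewords opened in each codebook, and unopened codewords count as zero.

Eq. (1) measures the index that is actually searched. The regret in [11] instead charges $y_t$ immediately after the $t$-th update. Section 5.3 treats that quantity.

**Table 1: Notations and Definitions**

| Notation | Definition |
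|---|---|
| $(M,K)$ | shape of the retrained quantizer |
| $(M+Q,K')$ | shape of the online quantizer |
| $r,\ n$ | number and size of the mini-batches, $T=rn$ |
| $N$ | lower bound on the number of tags per slot |
| $P,\ d$ | modulus and dimension of the payloads |
| $\delta,\ \eta$ | error tolerances for a vector and for a codeword |

## 4 HARD STREAMS FOR FROZEN CODES

We first fix the parameters, then define the tags and payloads, and finally exhibit the retrained quantizer.

### 4.1 Parameters

Fix $\varepsilon\in(0,1)$ and put $\gamma=\varepsilon/20$, $s=\lceil5/\gamma^2\rceil+1$ and $C=4(s+3)/\gamma$. In Sections 4 and 5, $K$ is sufficiently large in terms of $\varepsilon$, and the integers $M,Q$ satisfy

$$(\log K)^C\le M\le K^{1/C},\qquad 0\le Q\le M^{1-\varepsilon}. \tag{2}$$

By the prime number theorem there is a set $\mathcal P$ of $s$ primes in $[M^\gamma,2M^\gamma]$. Their product $P$ satisfies $8M^{5/\gamma}\le P\le M^s$. Set

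$$N=\lceil K^{1-4\gamma}\rceil,\qquad r=\lfloor K^{1-5\gamma}/16\rfloor,\qquad g=1+\lceil Q\log K\rceil,$$

$$b=\Big\lceil\frac{\gamma\log K}{\log M}\Big\rceil,\qquad d=Mb,\qquad \delta=\frac1{16MP},\qquad \eta=\frac\delta M .$$

Since $K^\gamma\le M^b\le MK^\gamma$ and $M^{s+3}\le K^{\gamma/4}$, we have

$$(8/P)^d\le K^{-5M},\qquad M^{b+1}N\le K,\qquad \delta\ge\eta\ge M^{-(s+3)}\ge K^{-\gamma/4}. \tag{3}$$

Since $\log K\le M^{\gamma^3}$ and $Q\le M^{1-20\gamma}$, we also have

$$2\log K\le p^\gamma\ \ (p\in\mathcal P),\qquad g\sum_{p\in\mathcal P}(p-1)\le M,\qquad 2Q+1\le M. \tag{4}$$

### 4.2 Tags and Mini-Batches

For $p\in\mathcal P$, let $h=h_p$ be the least integer with $p^h\ge N$. Then $p^h\le MN\le K$, so $h\le\log K$. The polynomial functions on $\mathbb F_p^h$ of total degree at most $p-2$ form a space of dimension

$$\binom{h+p-2}{h}\ge\Big(\frac{p-1}{h}\Big)^h\ge p^{(1-\gamma)h}\ge K^{1-5\gamma}\ge16r .$$

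We can therefore fix distinct points $u_p(j,i)\in\mathbb F_p^{h}$, for $j\in[r]$ and $i\in[16]$, at which such a polynomial can take arbitrary prescribed values.

There are $M$ *slots*, and slot $m$ has its own set $\Omega_m$ of *tags*. These sets are disjoint. By (4), we can assign a slot to each triple $(\beta,p,\alpha)$ with $\beta\in[g]$, $p\in\mathcal P$ and $\alpha\in\mathbb F_p\setminus\{0\}$. Its tag set is a copy of $\mathbb F_p^{h_p}$. Each remaining slot is *padding* and has $N$ tags.

A *record* for mini-batch $j\in[r]$ consists of a label and one tag in each slot. It is drawn using independent uniform choices, as follows.

1. Choose a label $\sigma\in[16]^g$.
2. For each $(\beta,p)$, choose a direction $v\in\mathbb F_p^{h_p}$. For each $\alpha\neq0$, put the tag $u_p(j,\sigma_\beta)+\alpha v$ in slot $(\beta,p,\alpha)$.
3. Choose a tag in each padding slot.

**Lemma 1.** *For every $n\ge16^gK$, one can choose $n$ records for each mini-batch so that:*

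- *(F1) each tag occurs at most $2n/N$ times in each mini-batch;*
- *(F2) any two distinct tags occur together at most $2n/N$ times in the whole stream;*
- *(F3) each label occurs at most $2n\cdot16^{-g}$ times in each mini-batch.*

Appendix A.1 gives the proof. We fix such records, one for each position $t\in[T]$, where $T=rn$. The algorithm may know all of them in advance.

### 4.3 Payloads

The only randomness in the stream comes from independent uniform *secrets* $\mu_p(\beta,j,i)\in\mathbb F_p^d$, for $p\in\mathcal P$, $\beta\in[g]$, $j\in[r]$ and $i\in[16]$. Multiplication by $P/p$ is an additive map from $\mathbb F_p$ to $\mathbb Z_P$. By the Chinese remainder theorem, the vectors

$$\mu(\beta,j,i)=\sum_{p\in\mathcal P}\frac Pp\,\mu_p(\beta,j,i)$$

are independent and uniform in $\mathbb Z_P^d$. Suppose position $t$ lies in mini-batch $j$ and has label $\sigma$ and tags $a_1,\dots,a_M$. Its *payload* $\pi_t\in\{0,\dots,P-1\}^d$ and its data vector are

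$$\pi_t\equiv\sum_{\beta=1}^g\mu(\beta,j,\sigma_\beta)\pmod P,\qquad y_t=\frac1M\sum_{m=1}^Me_{a_m}+\frac{\pi_t}{\Lambda},\qquad\Lambda=2MP\sqrt d. \tag{5}$$

Here each tag $a$ has its own coordinate vector $e_a$, and payloads occupy $d$ further coordinates. Thus $D\le MK$ and $\|y_t\|\le1$.

If two positions $t,t'$ of mini-batch $j$ have different labels, then $\pi_t-\pi_{t'}$ is uniform modulo $P$. It is also independent of the secrets of earlier mini-batches.

### 4.4 The Retrained Quantizer

**Lemma 2.** *For every value of the secrets, the stream (5) has $\mathrm{OPT}_1=0$.*

*Proof.* For each $(\beta,p)$, choose a polynomial map $f_{\beta,p}:\mathbb F_p^{h_p}\to\mathbb F_p^d$ of degree at most $p-2$ such that

$$f_{\beta,p}(u_p(j,i))=-\mu_p(\beta,j,i)\quad\text{for all }j,i.$$

A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. Hence, for every direction $v$,

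$$\sum_{\alpha\ne0}f_{\beta,p}\big(u_p(j,i)+\alpha v\big)=\mu_p(\beta,j,i). \tag{6}$$

For a tag $a$ in slot $(\beta,p,\alpha)$, let $\phi(a)\in\{0,\dots,P-1\}^d$ represent $(P/p)f_{\beta,p}(a)$. For padding tags, let $\phi(a)=0$. By (6), the tags of position $t$ satisfy the integer identity

$$\sum_{m=1}^M\phi(a_m)=\pi_t+P\kappa_t\quad\text{for some }\kappa_t\in\{0,\dots,M-1\}^d .$$

It remains to cancel the carry $\kappa_t$. Split the payload coordinates into blocks $I_1,\dots,I_M$ of size $b$. Let codebook $m$ contain all vectors

$$\frac{e_a}M+\frac{\phi(a)-P\kappa}{\Lambda},\qquad a\in\Omega_m,\quad \kappa\in\{0,\dots,M-1\}^d\text{ supported on }I_m .$$

There are at most $MN\cdot M^b\le K$ of them, and each has squared norm at most $M^{-2}+1/4\le1$. In codebook $m$, select $a=a_m$ and the part of $\kappa_t$ on $I_m$. The selected codewords sum to $y_t$. □

This is the reason for using several primes. A payload coordinate has $\log P$ bits, while its carry costs the retrained quantizer only $\log M$ bits.

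## 5 THEORETICAL RESULTS

Fix a frozen-code algorithm of shape $(M+Q,K')$, run it on the stream (5), and put $R=\mathbb E\|W\|_F^2$. We may assume $R<\infty$. The main difficulty is that $W$ is chosen after all the secrets are known.

### 5.1 Background

Let $\mathcal F_j$, for $0\le j\le r$, be generated by the algorithm's coins and the secrets of mini-batches $1,\dots,j$. For each final codeword $w_c$, define the Doob martingale $w_c^j=\mathbb E[w_c\mid\mathcal F_j]$. Martingale increments are orthogonal, so

$$\mathbb E\sum_c\|w_c^j\|^2\le R,\qquad \mathbb E\sum_c\sum_{j=1}^r\|w_c^j-w_c^{j-1}\|^2\le R. \tag{7}$$

For $t$ in mini-batch $j$, write $\hat y_t=\sum_{c\in x_t}w_c$ and $\bar y_t=\sum_{c\in x_t}w_c^j$. The vector $y_t$ is $\mathcal F_j$-measurable, and so is $x_t$ because codes are frozen. Thus $\bar y_t=\mathbb E[\hat y_t\mid\mathcal F_j]$, and Jensen's inequality gives

$$\mathbb E\|y_t-\bar y_t\|^2\le\mathbb E\|y_t-\hat y_t\|^2. \tag{8}$$

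Fix a threshold $B\ge1$. Call a codeword $c$ *heavy* if $\|w_c\|>B$ and *light* otherwise. Let $H$ be the expected number of heavy codewords, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of their span.

The *features* of a position are its $M$ tags and its mini-batch. A light codeword $c$

- *owns tag $a$* if $\langle\Pi w_c,e_a\rangle\ge\eta$;
- *owns mini-batch $j$* if $\|w_c^j-w_c^{j-1}\|\ge\eta$.

Finally, let $\mathcal V_j=\{0\}\cup\{w_c^j:\|w_c^j\|\ge\eta\}$. This set is $\mathcal F_j$-measurable, and every $w_c^j$ is within distance $\eta$ of it.

Call a position $t$ in mini-batch $j$ *regular* if all of the following hold:

- (R1) $\|y_t-\hat y_t\|\le\delta$ and $\|y_t-\bar y_t\|\le\delta$;
- (R2) every tag $a$ of $t$ has $\|e_a-\Pi e_a\|\le\delta$;
- (R3) no codeword owns two features of $t$;
- (R4) $|\mathcal V_{j-1}|\le K^2$ and $|\mathcal V_j|\le K^2$.

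**Lemma 3.** *An independent, uniformly random position fails to be regular with probability at most*

$$\frac{2\,\mathbb E\Delta}{\delta^2}+\frac{2H}{\delta^2N}+\frac{4B^2R}{\eta^4rN}+\frac{2R}{\eta^2K^2}. \tag{9}$$

*Proof.* The four terms correspond to (R1)–(R4). The first follows from (8) and Markov's inequality.

The sum $\sum_a\|e_a-\Pi e_a\|^2$ is at most the rank of $I-\Pi$, hence at most the number of heavy codewords. So in expectation at most $H/\delta^2$ tags violate (R2). By (F1), each occurs in at most a $2/N$ fraction of the positions.

A light codeword owns at most $\|w_c\|^2/\eta^2\le B^2/\eta^2$ tags. Together with (7), this shows that the number of owned features, summed over all codewords, has expectation at most $2R/\eta^2$. Any two features of one position include a tag. The expected number of pairs of features that include a tag and have a common owner is at most $(B^2/\eta^2)(2R/\eta^2)$. By (F1) and (F2), each such pair occurs in at most $2n/N$ positions, which is a $2/(rN)$ fraction.

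Finally, $|\mathcal V_j|>K^2$ implies $\sum_c\|w_c^j\|^2\ge\eta^2K^2$. By (7), this has probability at most $R/(\eta^2K^2)$. The same holds for $\mathcal V_{j-1}$. □

### 5.2 Lower Bound

**Theorem 1.** *Let $\varepsilon\in(0,1)$, let $K$ be sufficiently large, and let $M,Q$ satisfy (2). The random stream (5) lies in the unit ball, has dimension at most $MK$, and always has $\mathrm{OPT}_1=0$. Suppose a frozen-code algorithm of shape $(M+Q,K')$ achieves $\mathbb E\Delta\le M^{-C}$ on it.*

*(a) If the algorithm is $B$-bounded, where $B\ge1$, then $K'B^4\ge K^{2-\varepsilon}$.*

*(b) With no assumption on $K'$ or on the norms, $\mathbb E\|W\|_F^2\ge K^{3/2-\varepsilon}$.*

*The stream length can be chosen to be at most $K^{2+4Q}$, or arbitrarily large.*

*Proof.* Lemma 2 gives $\mathrm{OPT}_1=0$. Lemma 1 allows any $n\ge16^gK$, and the shortest stream has length $16^grK\le16K^{2-5\gamma+4Q}\le K^{2+4Q}$. Suppose that (a) or (b) fails. We derive a contradiction in four steps.

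**Step 1: at least half of the positions are regular.** By (3) and $rN\ge K^{2-9\gamma}/32$, the quantity (9) is at most

$$\tfrac18+2HK^{-1+5\gamma}+130\,B^2R\,K^{-2+10\gamma}.$$

If (a) fails, use the algorithm's own bound $B$ as the threshold. Then $H=0$ and

$$B^2R\le2MK'B^4<2MK^{2-20\gamma}\le K^{2-19\gamma}.$$

If (b) fails, use the threshold $B=K^{1/4}$. Then $H\le R/B^2<K^{1-20\gamma}$ and $B^2R<K^{2-20\gamma}$. In both cases, a random position is regular with probability at least $1/2$.

**Step 2: $M$ lookups of a regular position are determined by old codewords.** Let $t$ be a regular position in mini-batch $j$, and let $a$ be one of its tags. By (R1), (R2) and $\|y_t\|\le1$,

$$\sum_{c\in x_t}\langle\Pi w_c,e_a\rangle=\langle\hat y_t,\Pi e_a\rangle\ge\langle y_t,e_a\rangle-2\delta\ge\frac1{2M}.$$

The sum has at most $2M$ terms, and heavy codewords contribute zero. Since $1/(4M^2)\ge\eta$, some light codeword of $x_t$ owns $a$.

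Choose one owner for each tag of $t$. By (R3), these $M$ owners are distinct and none of them owns mini-batch $j$. In the sum $\bar y_t$, replace $w_c^j$ by $w_c^{j-1}$ for each owner. Then round these $M$ terms to $\mathcal V_{j-1}$ and the other $Q$ terms to $\mathcal V_j$. We obtain

$$\|y_t-o_t-\psi_t\|\le\delta+M\eta+(M+Q)\eta\le4\delta, \tag{10}$$

where $o_t$ is a sum of $M$ elements of $\mathcal V_{j-1}$ and $\psi_t$ is a sum of $Q$ elements of $\mathcal V_j$, with repetitions allowed.

**Step 3: the remaining lookups often coincide.** Choose $j$ uniformly, and choose $t,t'$ independently and uniformly in mini-batch $j$. Let $\mathcal G$ be the event that both are regular and $\psi_t=\psi_{t'}$.

Condition on $j$, the coins and all the secrets, and let $\rho$ be the fraction of regular positions in mini-batch $j$. By (R4), $\psi_t$ takes at most $K^{2Q}$ values on these positions. By Cauchy–Schwarz, the conditional probability of $\mathcal G$ is at least $\rho^2K^{-2Q}$. Step 1 gives $\mathbb E\rho\ge1/2$, so

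$$\Pr[\mathcal G]\ge\tfrac14K^{-2Q}. \tag{11}$$

**Step 4: old codewords cannot explain new payloads.** On $\mathcal G$, subtract (10) for $t'$ from (10) for $t$ and keep the payload coordinates. Then $\pi_t-\pi_{t'}$ lies within distance $8\delta\Lambda=\sqrt d$ of the payload part of $\Lambda(o_t-o_{t'})$.

Now condition only on $j,t,t'$ and $\mathcal F_{j-1}$. If $|\mathcal V_{j-1}|>K^2$, then $\mathcal G$ is impossible. Otherwise $o_t-o_{t'}$ must belong to a set of at most $K^{4M}$ vectors that is fixed by the conditioning. A ball of radius $\sqrt d$ contains at most $8^d$ integer points (Lemma 5, Appendix A.2). So $\mathcal G$ forces $\pi_t-\pi_{t'}$ into a fixed set of at most $K^{4M}8^d$ integer vectors.

If $t$ and $t'$ have different labels, then $\pi_t-\pi_{t'}$ is conditionally uniform modulo $P$. It falls in this set with probability at most $K^{4M}(8/P)^d\le K^{-M}$. By (F3), the labels are equal with probability at most $2\cdot16^{-g}\le\frac18K^{-4Q}$. Since $M\ge2Q+1$,

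$$\Pr[\mathcal G]\le\tfrac18K^{-4Q}+K^{-M}<\tfrac14K^{-2Q}.$$

This contradicts (11). □

For $Q=0$ and $B=1$, the shortest stream has $T\le K^2$, so the algorithm needs $T^{1-\varepsilon/2}$ codewords per codebook. That is nearly one for each stored vector. On long streams, a bounded algorithm below the threshold in (a) has total squared error linear in $T$.

### 5.3 Regret of Online AQ

Started from an empty database, online AQ [11] maintains the minimizer $W_t$ of

$$J_t(W)=\sum_{i\le t}\|y_i-W^\top x_i\|^2+\lambda\|W\|_F^2 .$$

On our streams the comparator has zero loss, so the regret defined in [11] equals $\sum_t\|y_t-W_t^\top x_t\|^2$. The next result applies to beam search, to exact search, and to every other online rule for choosing codes.

**Corollary 1.** *Under the assumptions of Theorem 1 on $K,M,Q$, let $\lambda>0$ and take the stream (5) with $T\ge\lambda K^{3/2}M^C$. With the codes of Lemma 2, both $J_T(W_T)$ and the regret are at most $\lambda MK$. With codes of shape $(M+Q,K')$ chosen by any online rule, for any $K'$,*

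$$\mathbb E\,J_T(W_T)\ge\lambda K^{3/2-\varepsilon},\qquad \mathbb E\,\mathit{Regret}\ge\frac{\lambda K^{3/2-\varepsilon}}{1+2M/\lambda}.$$

*Proof.* We have $J_T(W_T)=T\Delta+\lambda\|W_T\|_F^2$. Its upper bound follows from Lemma 2. For its lower bound, either $\mathbb E\Delta>M^{-C}$ or Theorem 1(b) applies.

To pass to the regret we use a standard identity for ridge regression (cf. [2]). Let $A_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. Then

$$J_{t-1}(W)=J_{t-1}(W_{t-1})+\operatorname{tr}\big((W-W_{t-1})^\top A_{t-1}(W-W_{t-1})\big).$$

Optimality of $W_t$ gives $A_{t-1}(W_t-W_{t-1})=x_t(y_t-W_t^\top x_t)^\top$. Substituting and summing over $t$,

$$J_T(W_T)=\sum_{t=1}^T\big(1+x_t^\top A_{t-1}^{-1}x_t\big)\|y_t-W_t^\top x_t\|^2 .$$

Each factor in parentheses lies in $[1,1+2M/\lambda]$, which gives both bounds on the regret. □

## 6 A MATCHING ALGORITHM

We now show that the exponent 2 cannot be raised. The algorithm keeps the raw stream and takes exponential time. Its purpose is to determine the necessary codebook size.

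### 6.1 Switching between Encoders

An *expert* is a deterministic frozen-code encoder of shape $(M,S)$ whose updates never change the reconstruction of a vector it has already coded. Let $\mathcal H$ be a finite set of experts. Give each expert $e$ weights $1=\omega_0(e)\ge\omega_1(e)\ge\dots\ge0$, where $\omega_t$ is determined by $y_1,\dots,y_t$. Put $Z_t=\sum_e\omega_t(e)$ and assume $Z_T>0$. Algorithm 1 applies the shrinking dartboard rule [7].

> **Algorithm 1: Switching Quantizer**
>
> Draw $e$ uniformly from $\mathcal H$ and open $S$ codewords in each codebook.
>
> **for** $t=1,\dots,T$ **do**
> 1. Receive $y_t$ and compute the weights $\omega_t$.
> 2. With probability $1-\omega_t(e)/\omega_{t-1}(e)$, redraw $e$ from $\omega_t/Z_t$ and open $S$ new codewords in each codebook.
> 3. Copy the codebooks of $e$ after step $t$ into the most recently opened codewords, and code $y_t$ as $e$ does.

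Each vector keeps the reconstruction given by the expert that coded it.

**Lemma 4** (cf. [7]). *The expert that codes $y_t$ has distribution $\omega_t/Z_t$. The expected number of redraws is at most $\ln(Z_0/Z_T)$.*

*Proof.* By induction, a redraw at time $t$ has probability $1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t)$. Expert $e$ then has probability $\omega_t(e)/Z_{t-1}+(1-Z_t/Z_{t-1})\,\omega_t(e)/Z_t=\omega_t(e)/Z_t$. Summing the redraw probabilities gives the second claim. □

### 6.2 Upper Bound

**Theorem 2.** *Let $M\ge1$, $K\ge2$ and $B\ge1$. In every dimension there are randomized $B$-bounded frozen-code algorithms with $M$ codebooks, coding one vector at a time, with the following guarantees.*

*(a) On every stream with $\mathrm{OPT}_B=0$, the distortion is zero and the expected size of each codebook is $O(M^2K^2\log K)$. Here $B=\infty$ is allowed.*

*(b) Given $T$, finite $B$ and $\xi\in(0,1]$, codebooks of fixed size $O(K^2M^9B^8\xi^{-6}\log(KT))$ give $\mathbb E\Delta\le\mathrm{OPT}_B+3\xi$ on every stream of $T$ vectors in the unit ball.*

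*Proof.* Let $U$ and $z_1,\dots,z_T$ be an optimal quantizer and its codes. In both parts, an expert is specified by a *script*: a set of listed times, each with a code of shape $(M,K)$. There are at most $(1+TK^M)^L$ scripts with at most $L$ listed times. An expert maintains a $B$-bounded quantizer $V$, initially zero.

(a) A repeated vector reuses its earlier code. We may therefore count only distinct vectors and use the horizon $T=K^M$. Take $L=MK$.

At a listed time, the expert chooses a $B$-bounded $V$ that reconstructs all vectors listed so far exactly from their listed codes. At an unlisted time $t$, it chooses a code $z$ in the linear span of the codes listed so far with $V^\top z=y_t$. Its weight is 1 until a required choice does not exist, and 0 from then on. Updates preserve $V^\top z$ on the span of the previously listed codes, so old reconstructions do not change, and $S=K$.

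Consider the script that lists $(t,z_t)$ whenever $z_t\notin\operatorname{span}(z_1,\dots,z_{t-1})$. It has at most $MK$ entries. It never fails, because $U$ is always a feasible choice and $V$ agrees with $U$ on the span. Hence $Z_T\ge1$. By Lemma 4, the expected codebook size is at most $K(1+MK\ln(1+K^{2M}))$.

(b) Put $\ell_t(V)=\|y_t-V^\top z_t\|^2$. For $B$-bounded $V$,

$$\|\nabla\ell_t(V)\|_F^2\le4M(1+MB)^2\le G^2:=16M^3B^2 .$$

Take $L=\lceil MKB^2G^2/\xi^2\rceil$. At an unlisted time, the expert uses the best code under $V$. At a time $t$ listed with code $z$, it stores $y_t$ as a new codeword and represents it as $y_t+0+\dots+0$. It then takes a gradient step of size $\xi/G^2$ on $\|y_t-V^\top z\|^2$ and projects each codeword onto the ball of radius $B$. This changes at most one codeword per codebook. The expert keeps all old versions, so $S=2L+1$ suffices.

Consider the script that lists $(t,z_t)$ whenever $\ell_t(V)>\ell_t(U)+\xi$. At such a time, convexity gives $\langle\nabla\ell_t(V),V-U\rangle>\xi$, so the step decreases $\|V-U\|_F^2$ by at least $\xi^2/G^2$. The initial value is at most $MKB^2$, so at most $L$ times are listed. This expert has total squared error at most $T(\mathrm{OPT}_B+\xi)$.

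Let $\mathrm{err}_t(e)$ be the squared error of expert $e$ on $y_t$. Use the weights

$$\omega_t(e)=\exp\Big(-\nu\sum_{i\le t}\mathrm{err}_i(e)\Big),\qquad\nu=\frac{\ln|\mathcal H|}{\xi T}.$$

Since $\mathrm{OPT}_B\le1$,

$$\ln(Z_0/Z_T)\le\nu T(\mathrm{OPT}_B+2\xi)\le3\ln|\mathcal H|/\xi .$$

For $e$ distributed as $\omega_t/Z_t$, Jensen's inequality gives

$$\nu\,\mathbb E\,\mathrm{err}_t(e)\le\ln\mathbb E\exp(\nu\,\mathrm{err}_t(e))=\ln(Z_{t-1}/Z_t).$$

Summing shows that Algorithm 1 has expected distortion at most $\mathrm{OPT}_B+2\xi$.

If the number of redraws is about to exceed $3\ln|\mathcal H|/\xi^2$, stop and represent all remaining vectors by zero. By Lemma 4 and Markov's inequality, this happens with probability at most $\xi$, so it adds at most $\xi$ to the expected distortion. Each codebook has size at most $(2L+1)(1+3\ln|\mathcal H|/\xi^2)$. The bound follows from $L=O(KM^4B^4/\xi^2)$ and $\ln|\mathcal H|=O(LM\log(KT))$. □

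Theorem 1(a), with $Q=0$ and every fixed $\varepsilon$, and Theorem 2(a) together give the exact exponent.

**Corollary 2.** *Let $K\to\infty$ with $M=(\log K)^{\omega(1)}$ and $M=K^{o(1)}$. Consider 1-bounded frozen-code algorithms with $M$ codebooks that are lossless on all streams in the unit ball with $\mathrm{OPT}_1=0$, in every dimension. The best worst-case expected codebook size of such an algorithm is $K^{2+o(1)}$.*

## 7 CONCLUSION AND FUTURE WORK

For bounded codewords and the range of $M$ considered here, matching a retrained additive quantizer with frozen codes requires squaring the codebook size, and squaring is enough. Better code search and better codebook updates cannot lower this exponent. The result is asymptotic and worst-case: the constant $C$ is large, and we make no numerical claim for settings such as $M=8$, $K=256$.

Three questions remain open. The first is the correct exponent for constant $M$. The second is whether the factor $B^4$ in Theorem 1(a) can be removed, since for unbounded codewords we prove only the Frobenius bound. The third is whether $2M$ codebooks of nearly linear size always suffice. Our streams do not decide this, because $g$ extra codebooks can hold their secrets directly.

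## A PROOFS OF AUXILIARY RESULTS

### A.1 Proof of Lemma 1

*Proof.* Draw all records independently. In each record, every tag is uniform on a set of size at least $N$, and the label is uniform. So the counts in (F1) and (F3) have means at most $n/N$ and $n16^{-g}$.

For (F2), there are three cases.

- Two tags of the same slot never occur together.
- Two tags in slots $(\beta,p,\alpha)$ and $(\beta,p,\alpha')$, with $\alpha\neq\alpha'$, have the form $u+\alpha v$ and $u+\alpha'v$. They determine $u$, and hence the mini-batch. Their count has mean at most $n/N$.
- The tags in any other two slots are independent and uniform given the label. Their count has mean at most $rn/N^2\le n/N$.

By the Chernoff bound, a sum of independent indicators with mean at most $\theta$ exceeds $2\theta$ with probability at most $e^{-\theta/3}$. Here $n/N\ge K^{4\gamma}$ and $n16^{-g}\ge K$. There are at most $MK$ tags, $K$ mini-batches and $16^M$ labels. Some condition therefore fails with probability at most

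$$2(MK)^2e^{-K^{4\gamma}/3}+K\,16^Me^{-K/3}<1. \qquad\square$$

### A.2 Lemma 5

**Lemma 5.** *A ball of radius $\sqrt d$ in $\mathbb R^d$ contains at most $8^d$ integer points.*

*Proof.* Let $v$ be the center. The sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. So the number of integer points in the ball is at most

$$\sum_{z\in\mathbb Z^d}e^{\,d-\|z-v\|^2}=e^d\prod_{i=1}^d\sum_{k\in\mathbb Z}e^{-(k-v_i)^2}\le\big(e(1+\sqrt\pi)\big)^d\le8^d. \qquad\square$$
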